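\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sC}{\mathrm{C}}
\newcommand{\sD}{\mathrm{D}}
\newcommand{\sX}{\mathrm{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{On the error threshold for the coexistence of cooperators, defectors and
moody conditional cooperators in groups of three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A study of the multiplayer iterated Prisoner's Dilemma [Gruji\'c, Cuesta and
S\'anchez, J.~Theor.\ Biol.\ {\bf 300}, 299 (2012)] found that cooperators,
defectors and moody conditional cooperators can coexist under the replicator
dynamics in groups of $n\le4$ players. No coexistence was located for $n=5$, and
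it was excluded in the limit $n\to\infty$. We prove that the model has no maximal
group size for coexistence. For any payoffs $T>R>P\ge S$ and every $n\ge3$, an
open set of conditional strategies gives a locally attracting interior point,
provided that the error probability of the unconditional players is below a
constant times $n^{-3/2}e^{-\gamma n}$, where
$\gamma=\ln\frac{T-P}{R-P}-\frac{T-R}{T-P}$. The exponent is exact. If the error
probability lies between a constant times $n^{-1/2}e^{-\gamma n}$ and $1/2$, then
defectors outperform cooperators in every population, for every conditional
strategy of the model that is likelier to cooperate after cooperating than after
defecting. This condition for dominance is optimal up to the constant. In the
equilibria we construct, defectors are rare and conditional cooperators seldom
change their action.
\end{abstract}

\end{frontmatter}

\section{Introduction}

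Reciprocity is harder to sustain in large groups than in pairs, because one
player has little influence on what the others observe \citep{joshi,boyd}. Yet
people keep reacting to their partners when they have many of them. In the
lattice experiment of \citet{grujic10}, many subjects were \emph{moody
conditional cooperators}: after defecting they seldom cooperated, and after
cooperating they did so again with a probability that grew roughly linearly with
the number of cooperating neighbors. Other subjects almost always defected, and
a few almost always cooperated.

\citet{gcs} asked whether these three types can coexist under the replicator
dynamics when they play an iterated Prisoner's Dilemma in groups of size $n$.
With the payoffs of the experiment they computed interior attractors for
$n=2,3,4$, and found none for $n=5$. They then let $n\to\infty$ with the
strategies held fixed. In that limit defectors dominate cooperators, so no
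interior point exists, and they proposed that the limit is representative of all
$n\ge5$. Their work has since been cited as showing that coexistence is
impossible beyond very small groups \citep{cimini}.

As far as we know, the range $5\le n<\infty$ has not been settled.
\citet{gracia} gave a mean-field account of the same three types at fixed
frequencies, and \citet{cimini} simulated the adaptation of the conditional
strategy. Analytical results on stability concern other models. \citet{nunez}
treat three reactive strategies in the two-player game. \citet{choi} and
\citet{sadhukhan} study homogeneous populations of threshold strategies, whose
response can jump after one additional defection; the former show that errors
can stabilize them. \citet{otsubo} obtain a stable mixture of cooperators and a
non-monotonic strategy when benefits are step-like. In the model of \citet{gcs}
both the response and the benefit are linear, so that one defection shifts the
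next move of each partner by only $O(1/n)$.

In this paper we show that stable coexistence is nevertheless possible for every
$n\ge3$ and every Prisoner's Dilemma, if errors are rare enough and the
conditional strategy is suitably chosen. We also replace the limit $n\to\infty$
by a dominance theorem for finite groups. It holds uniformly over the strategies
allowed in the limiting analysis of \citet{gcs}, and its condition on the error
probability is optimal up to a constant. Together these results give the exact
exponential rate at which the tolerable error probability decays with $n$.

Our starting point is that defection spreads among moody conditional cooperators
like a susceptible--infected--susceptible (SIS) epidemic. One permanent defector
keeps such an epidemic alive, whereas without her it eventually dies out. We
borrow three things from the theory of this process. The first is the graphical
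representation of \citet{harris}. The second is the explicit stationary law of
the continuous-time epidemic with self-infection \citep{cator}, whose sensitivity
to very small self-infection rates was pointed out by \citet{mieghem}. The third
is the function
\begin{equation}
I(y)=-\ln(1-y)-y,
\end{equation}
known as the exponential growth rate of the lifetime of an epidemic with
prevalence $y$ \citep{andersson}. The game is played in discrete time, where that
stationary law does not apply, and we prove all the estimates we need.

Section~\ref{sec:model} describes the model and states the result. In
Sec.~\ref{sec:fixed} we construct an interior attractor for each $n\ge3$, and in
Sec.~\ref{sec:large} we construct attractors with the optimal exponent for large
$n$. Section~\ref{sec:dom} proves dominance. Section~\ref{sec:disc} discusses the
consequences and the limits of these results.

\section{Model, strategies and payoffs}
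\label{sec:model}

We use the model of \citet{gcs}. In each round a player cooperates or defects,
and plays this action against her $m=n-1$ opponents in a Prisoner's Dilemma with
payoffs $T>R>P\ge S$. We allow $P=S$ so as to include the experimental values
$(T,R,P,S)=(10,7,0,0)$. Put
\begin{equation}
b=T-P,\quad b'=R-S,\quad \tau=\frac{T-R}{T-P},\quad \theta=1-\tau,\quad
\gamma=I(\tau).
\end{equation}

A C player cooperates with probability $p$ and a D player with probability
$\eps=1-p$, independently in each round. An X player (moody conditional
cooperator) cooperates with probability $q$ after defecting. After cooperating
she cooperates with probability $(1-x)p_0+xp_1$, where $x$ is the fraction of her
opponents who have just cooperated. We call the parameters \emph{admissible} if
\begin{equation}
\tfrac12<p<1,\qquad 0<q<p_0<p_1<1.
\end{equation}
This is the ordering assumed by \citet{gcs} for $n\to\infty$, and both of their
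experimental fits satisfy it.

Consider a focal player whose opponents are $c$ players of type C, $i$ of type D
and $k$ of type X. Let $w_\sC,w_\sD,w_\sX$ be her stationary payoff per round and
per opponent, according to her own type. The frequencies of the types obey
\begin{equation}
\dot x_j=x_j\Big(W_j-\sum_lx_lW_l\Big),\qquad
W_j=\sum_{c+i+k=m}\frac{m!}{c!\,i!\,k!}\,x_\sC^c\,x_\sD^i\,x_\sX^k\,w_j(c,i,k).
\label{eq:rep}
\end{equation}
An \emph{interior sink} is a rest point with all three frequencies positive at
which both eigenvalues have negative real part. It is asymptotically stable, and
it persists under small changes of the numbers $w_j(c,i,k)$.

\begin{theorem}
\label{thm}
Let $T>R>P\ge S$. There are positive constants $K_1,K_2,K_3$, depending only on
these payoffs, with the following properties.
\begin{enumerate}
\item[(a)] If $n\ge3$ and $0<1-p\le K_1n^{-3/2}e^{-\gamma n}$, then
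\eqref{eq:rep} has an interior sink for a nonempty open set of admissible
$(q,p_0,p_1)$.
\item[(b)] If $n\ge2$, the parameters are admissible and
$\max\{1-p,1-p_1\}\ge K_2n^{-1/2}e^{-\gamma n}$, then $W_\sD>W_\sC$ on the whole
simplex. Hence there is no interior rest point, and $x_\sC\to0$ along every
interior orbit.
\item[(c)] For all large $n$ there are admissible parameters with
$1-p\ge K_3n^{-1/2}e^{-\gamma n}$ for which $W_\sC>W_\sD$ near the X corner.
\end{enumerate}
\end{theorem}

For the proofs we describe the strategy X by
\begin{equation}
\beta=p_1-p_0,\qquad \alpha=m(1-p_1)/\beta,\qquad \lambda=mq/\beta .
\end{equation}
A defecting X player then switches action with probability $\beta\lambda/m$. A
cooperating one who sees $j$ defections switches with probability
$\beta(\alpha+j)/m$. Let $F$ be $\alpha$ plus the number of C and D opponents of
the focal player who defect in a given round, and let
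\begin{equation}
f=\E F=\alpha+\eps c+pi .
\end{equation}
Let $J$ and $L=k-J$ be the numbers of her X opponents who defect and who
cooperate in that round.

It is convenient to let the focal player defect independently with an arbitrary
probability $s\in[0,1]$. We write $\E_s$ for the resulting stationary
expectation. The mean fraction of cooperating opponents is
\begin{equation}
\kappa(s)=\frac{pc+\eps i+\E_sL}{m}=1-\frac{f-\alpha+\E_sJ}{m}.
\label{eq:kappa}
\end{equation}
The actions of unconditional players are independent of all other actions in the
same round. The focal payoff is therefore
\begin{equation}
V(s)=U(s,\kappa(s)),\qquad U(s,\kappa)=(1-s)(S+b'\kappa)+s(P+b\kappa),
\label{eq:V}
\end{equation}
and $w_\sC=V(\eps)$, $w_\sD=V(1-\eps)$.

\section{Groups of a given size}
\label{sec:fixed}

\subsection{Slowly reacting players}

Fix $n$, $\eps\in(0,1/2)$ and $\alpha,\lambda>0$, and let $\beta\to0$. The
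parameters are admissible for small $\beta$. The actions of the $k$ X opponents
of an unconditional focal player form a Markov chain with transition matrix
$\mathrm{Id}+(\beta/m)Q+O(\beta^2)$. Under the irreducible generator $Q$, each of
the $j$ defectors switches at rate $\lambda$ and each cooperator at rate $f+s+j$.
By detailed balance, the stationary weight of a configuration with $j$ defectors
is $(f+s)_j\lambda^{-j}$, where $(x)_j=x(x+1)\cdots(x+j-1)$. Hence
$\E_sJ\to\bar J_k(f+s)$, with
\begin{equation}
Z_k(x)=\sum_{j=0}^k\binom kj\frac{(x)_j}{\lambda^j},\qquad
\bar J_k(x)=\frac1{Z_k(x)}\sum_{j=0}^kj\binom kj\frac{(x)_j}{\lambda^j}.
\label{eq:Z}
\end{equation}

If the focal player is of type X, there are $k+1$ conditional players, with
weights $(f)_j\lambda^{-j}$. Given that she cooperates, the others have the law
found above for $s=0$. Given that she defects they have the law for $s=1$,
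because $(f)_{j+1}=f\cdot(f+1)_j$. Thus, in the limit,
\begin{equation}
w_\sX=(1-z)V(0)+zV(1),\qquad z=\frac{\bar J_{k+1}(f)}{k+1}.
\label{eq:wX}
\end{equation}

We call the limiting game the \emph{slow game}. Its payoffs extend continuously
to $\eps=0$. If it has an interior sink for some $\eps\in(0,1/2)$, so does the
original game for small $\beta$, and hence for an open set of admissible
$(q,p_0,p_1)$. It is therefore enough to prove parts (a) and (c) of
Theorem~\ref{thm} for the slow game.

\subsection{Limiting payoffs}

Let $m\ge2$ and $\eps=0$. Given $\omega\in(0,1)$, put
$\alpha=\omega\lambda^n/[(1-\omega)\,m!]$ and let $\lambda\to0$. If the group
contains a D player, the last term of \eqref{eq:Z} dominates and all X players
defect. Otherwise the weight $(\alpha)_j\lambda^{-j}$ tends to $0$ for
$1\le j<n$ and to $\omega/(1-\omega)$ for $j=n$. So a group without D players
cooperates fully, unless all its members are of type X, in which case it spends a
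fraction $\omega$ of the time in full defection.

In the coordinates $\xi=x_\sX/(x_\sC+x_\sX)$ and $d=x_\sD$, the limiting payoffs
are $W_\sD=P+bx_\sC$ and $W_\sC=S+b'[x_\sC+x_\sX(1-d)^{m-1}]$. Types X and D earn
the same whenever some opponent is of type D. Therefore
\begin{align}
\Gamma&\equiv W_\sC-W_\sD=b'\xi(1-d)^m-(b-b')(1-\xi)(1-d)-(P-S),\\
\Phi&\equiv W_\sX-W_\sD=(1-d)^m\big[b(\xi-\tau)-\omega(R-P)\xi^m\big].
\end{align}

\subsection{Stability of the interior point}

The replicator equation now reads
\begin{equation}
\dot\xi=\xi(1-\xi)(\Phi-\Gamma),\qquad
\dot d=-d(1-d)\big[\xi\Phi+(1-\xi)\Gamma\big].
\end{equation}
We have $\Gamma(\xi,0)=b(\xi-\tau)$ and $\Gamma_d(\tau,0)=-M$, where subscripts
denote derivatives and
\[
M=(m-1)b'\tau+P-S>0 .
\]
For small $d>0$ the equation $\Gamma=0$ thus has a solution
$\xi=\tau+Md/b+O(d^2)$. Choose $\omega=b(\xi-\tau)/[(R-P)\xi^m]$, which lies in
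$(0,1)$. Then $\Phi=0$ too, and $(\xi,d)$ is an interior rest point. At this
point $\Phi_d=0$, $\Gamma_d=-M+O(d)$ and
\[
\Phi_\xi=b-m(b+M/\tau)d+O(d^2),\qquad
\Gamma_\xi=b-(mb'+b-b')d+O(d^2).
\]
The determinant and the trace of the Jacobian are
\begin{align}
\det&=-\xi(1-\xi)d(1-d)\Gamma_d\Phi_\xi=\tau\theta bMd+O(d^2),\\
\operatorname{tr}&=(1-\xi)\big[\xi(\Phi_\xi-\Gamma_\xi)-d(1-d)\Gamma_d\big]
\nonumber\\
&=-(m-1)\theta\big[b\tau+(m-2)b'\tau+P-S\big]d+O(d^2).
\end{align}
As $m\ge2$, the point is a sink for small $d$. Fix such a $d$ and the
corresponding $\omega$. The sink persists for some small $\lambda>0$, and then
for all small $\eps$. We have proved the following.

\begin{proposition}
\label{prop:fixed}
For each $n\ge3$ there are $\alpha,\lambda,\eps_n>0$ such that the slow game has
an interior sink for all $0\le\eps\le\eps_n$.
\end{proposition}

\section{Coexistence in large groups}
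\label{sec:large}

The previous construction gives no control of $\eps_n$. To reach the optimal
exponent we tune the strategy X so that one defector provokes just enough
defection to cancel her gain. In this section we work in the slow game with
\[
\lambda=\theta m-1,\qquad Z\equiv Z_m(1),\qquad m\to\infty .
\]
The following estimates are proved in \ref{app}.

\begin{lemma}
\label{lem:asym}
Fix $B>0$. Uniformly for $m-\sqrt m-1\le k\le m+1$:
\begin{enumerate}
\item[(i)] $Z\sim e^{\tau/\theta}\sqrt{2\pi m}\,e^{\gamma m}$ and $Z_k(1)=O(Z)$.
Also, $Z_{m-c}(1)/Z\to\theta^c$ for each fixed $c\ge-1$.
\item[(ii)] $\bar J_k'(x)=(1+o(1))Z_k(1)$ for $0\le x\le B/Z$.
\item[(iii)] $\bar J_k(x)=k-\lambda+o(1)$ for $|x-1|\le B/Z$, and
$\bar J_k(x)=\tau m+o(m)$ for $|x-2|\le B/Z$.
\end{enumerate}
\end{lemma}

Part (c) of Theorem~\ref{thm} follows at once. Take $\alpha=\eps=A/Z$ with
$0<A<b/(2b')$. Against $m$ opponents of type X, the lemma and the identity
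$T-b\tau=R$ give $w_\sC=R-2b'A/m+o(1/m)$ and $w_\sD=R-b/m+o(1/m)$. Hence
$w_\sC>w_\sD$ for large $m$.

\subsection{Payoff differences}

For part (a) we take
\begin{equation}
\alpha=\frac AZ,\qquad \eps=\frac{\sigma}{mZ},\qquad 0\le\sigma\le A^2,
\end{equation}
where $A>0$ is a small constant to be fixed below. All estimates are uniform in
$\sigma$. With $\Delta=V(0)-V(1)$, Eq.~\eqref{eq:wX} gives
\[
w_\sC-w_\sX=z\Delta+V(\eps)-V(0),\qquad
w_\sD-w_\sX=-(1-z)\Delta+V(1-\eps)-V(1).
\]

Let $c$ be fixed and $i=0$. Then $fZ\to A$, and Lemma~\ref{lem:asym} yields
\begin{gather*}
mz\to A\theta^{c-1},\qquad m\Delta\to b(1-c)-b'A\theta^c,\\
m^2[V(\eps)-V(0)]\to-b'\sigma\theta^c,\qquad m[V(1-\eps)-V(1)]\to0 .
\end{gather*}
Consequently
\begin{equation}
\begin{split}
m^2(w_\sC-w_\sX)&\to A\theta^{c-1}\big[b(1-c)-b'A\theta^c\big]-b'\sigma\theta^c,\\
m(w_\sD-w_\sX)&\to b(c-1)+b'A\theta^c .
\end{split}
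\label{eq:i0}
\end{equation}
For $c\le\sqrt m$ the same lemma bounds both left-hand sides by $O(1+c)$. For
$c>\sqrt m$ they are $O(m^2)=O(c^4)$, because payoffs are bounded.

Now let $c$ be fixed and $i=1$. Part (iii) of the lemma gives $z\to\tau$,
$V(0)\to R-b'\tau$ and $V(1)\to R$. It also shows that $V(\eps)-V(0)$ and
$V(1-\eps)-V(1)$ tend to zero. Hence
\begin{equation}
w_\sC-w_\sX\to-b'\tau^2,\qquad w_\sD-w_\sX\to b'\theta\tau .
\label{eq:i1}
\end{equation}

\subsection{Rescaled replicator dynamics}

Put $u=mx_\sC/x_\sX$ and $v=m^3x_\sD/x_\sX$, and divide the vector field by the
positive factor $x_\sX^m$. Equation~\eqref{eq:rep} becomes
\begin{equation}
\dot u=m^{-2}u\,G_m(u,v),\qquad \dot v=m^{-1}v\,H_m(u,v),
\label{eq:uv}
\end{equation}
where
\[
\begin{pmatrix}G_m\\H_m\end{pmatrix}
=\sum_{c+i+k=m}\frac{m!}{k!\,m^{c+i}}\,\frac{u^c}{c!}\,\frac{(v/m^2)^i}{i!}
\begin{pmatrix}m^2(w_\sC-w_\sX)\\m(w_\sD-w_\sX)\end{pmatrix}.
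\]
The first factor in the sum is at most $1$, and tends to $1$ for fixed $c$ and
$i$. Terms with $i\ge2$ contribute $O(m^{-2})$ to $G_m$, to $mH_m$ and to their
first derivatives on compact sets. By \eqref{eq:i0}, \eqref{eq:i1} and dominated
convergence, $G_m$ and $H_m$ converge locally uniformly, together with their
first derivatives, to
\begin{align}
G&=\frac{Ab}{\theta}(1-\theta u)e^{\theta u}-\frac{A^2b'}{\theta}e^{\theta^2u}
-b'\sigma e^{\theta u}-b'\tau^2ve^u,\\
H&=b(u-1)e^u+b'Ae^{\theta u}.
\end{align}
In the same way $m\,\partial_vH_m\to b'\theta\tau e^u$ locally uniformly.

Write $\Lambda=Abe^\theta/\theta$. For small $A$ the equations $G=H=0$ have a
solution with
\[
u=1+O(A),\qquad b'\tau^2ve^u=\tau\Lambda+O(A^2),
\]
so that $u,v>0$. There $H_u>0$, $G_v<0$ and $H_v=0$, so the solution is
nondegenerate. For large $m$, system \eqref{eq:uv} therefore has a rest point
converging to it. The Jacobian at this rest point satisfies
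\begin{align}
m^3\det&\to-uv\,G_vH_u>0,\\
m^2\operatorname{tr}&\to uG_u+b'\theta\tau ve^u
=-(\theta^2+\tau)\Lambda+\theta\Lambda+O(A^2)=-\tau^2\Lambda+O(A^2).
\end{align}
Fix $A$ so small that the last expression is negative for all
$\sigma\in[0,A^2]$. Then for all large $m$ and all $\eps\le A^2/(mZ)$ there is an
interior sink. By Lemma~\ref{lem:asym}(i), $1/(mZ)$ is of order
$n^{-3/2}e^{-\gamma n}$. The finitely many remaining sizes $n\ge3$ are covered by
Proposition~\ref{prop:fixed} once $K_1$ is small enough. This proves
Theorem~\ref{thm}(a).

\section{Dominance of defectors in large groups}
\label{sec:dom}

We return to the original game with arbitrary admissible parameters; in
particular $\beta$ need not be small. We shall prove that $w_\sD>w_\sC$ for each
composition $(c,i,k)$ separately.

\subsection{The influence of a single player}

\begin{lemma}
\label{lem:infl}
The function $\kappa$ is nonincreasing and convex, and
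\[
\kappa(0)-\kappa(1)\le\kappa(0)\,\E\frac1{1+F}\le\frac{\kappa(0)}f .
\]
\end{lemma}

\begin{proof}
Since $F$ is $\alpha$ plus a sum of independent indicators,
$\E t^F\le e^{-f(1-t)}$ for $0\le t\le1$. Integrating over $t$ gives the second
inequality. For the other claims we may assume $k\ge1$. By \eqref{eq:kappa} it
suffices to prove them for the probability $r(s)$ that a given X opponent
cooperates.

In each round, indexed by $\mathbb Z$, let each X player independently draw one
of these instructions:
\begin{itemize}
\item \emph{cooperate}, with probability $q$;
\item \emph{defect}, with probability $1-p_1=\beta\alpha/m$;
\item \emph{repeat} her last action, with probability $p_0-q$;
\item \emph{consult} a specified opponent, with probability $\beta/m$ for each
opponent. She then cooperates if and only if both of them cooperated in the last
round.
\end{itemize}
This reproduces the strategy X. We trace the action of the given player in round
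$0$ backwards. Let $\mathcal A_0$ consist of her alone. Step $t$ reads the
instructions of the members of $\mathcal A_t$ in round $-t$. The set
$\mathcal A_{t+1}$ consists of the members who repeat or consult, together with
the X players they consult. Since $q>0$, these sets are almost surely eventually
empty, so the construction defines the stationary process.

Call a step \emph{fatal} if some member draws \emph{defect}, or consults a
non-focal unconditional player who defected. Let $\mathcal E$ be the event that
no step is fatal, and let $\ell$ be the number of steps at which the focal player
is consulted. Then $r(s)=\E[\mathbf 1_{\mathcal E}(1-s)^\ell]$. This is
nonincreasing and convex, and $r(0)-r(1)=\Pr(\mathcal E,\ \ell\ge1)$.

Call a step \emph{marked} if it is not fatal and the focal player is consulted.
Condition on the steps before $t$, with $|\mathcal A_t|=j\ge1$, and put
$\chi(x)=1-(1-\beta x/m)^j$. Given the value of $F$ in round $-t-1$, step $t$ is
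fatal with probability $\chi(F)$, and fatal or marked with probability
$\chi(F+1)$. The function $\chi$ is increasing and concave on $[0,m/\beta]$, with
$\chi(0)=0$. The probability of a marked step is therefore
\[
\E[\chi(F+1)-\chi(F)]\le\E\frac{\chi(F+1)}{F+1}\le\E\chi(F+1)\;\E\frac1{1+F},
\]
where we used that an increasing and a decreasing function of $F$ have
nonpositive covariance. Summing over $t$, the probability that a marked step
occurs before any fatal one is at most $\E[1/(1+F)]$.

At the first marked step, pick a member who consults the focal player. She
belongs to $\mathcal A_{t+1}$, so $\mathcal E$ requires that her own backward
trace from round $-t-1$ have no fatal step. That event has probability $r(0)$ and
is independent of steps $0,\dots,t$. Hence $r(0)-r(1)\le r(0)\E[1/(1+F)]$.
\end{proof}

From \eqref{eq:V} we have $U_s=(T-R)\kappa+(P-S)(1-\kappa)$ and
$0<U_\kappa\le T-S$. Recalling that $1-\eps=p$, we obtain
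\begin{equation}
w_\sD-w_\sC\ge(2p-1)\big[(T-R)\kappa(p)+(P-S)(1-\kappa(p))\big]
-(T-S)\big[\kappa(\eps)-\kappa(p)\big].
\label{eq:gap}
\end{equation}
Put $s_0=\min\{\eps,1/4\}$ and $\eta=(T-R)/[5(T-S)]$. Since $p-s_0\ge1/4$,
convexity and monotonicity give
$\kappa(\eps)-\kappa(p)\le4(2p-1)[\kappa(s_0)-\kappa(1)]$. As
$\kappa(p)\ge\kappa(1)>0$, we arrive at the criterion
\begin{equation}
\kappa(s_0)\le(1+\eta)\kappa(1)\quad\Longrightarrow\quad w_\sD>w_\sC .
\label{eq:crit}
\end{equation}
By Lemma~\ref{lem:infl}, it is met whenever $f\ge f_0\equiv1+1/\eta$.

\subsection{Bounds on the stationary state}

For $f<f_0$ we must show that even rare errors keep the group away from full
cooperation. Let $F^+$ equal $F+1$ if the focal player defects and $F$ otherwise.
It is independent of $J$. Given the current round, the next value of $L$ is a sum
of two independent binomial variables,
\begin{equation}
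L'=\mathrm{Bin}(J,q)+\mathrm{Bin}\big(L,\,1-\beta(J+F^+)/m\big).
\label{eq:step}
\end{equation}
Stationarity gives
\begin{equation}
\lambda\E_sJ=\E_s(LJ)+(f+s)\E_sL .
\label{eq:bal}
\end{equation}
Put $y=(k-\lambda)/m$. Since $\E_s(LJ)\le\E_sL\,\E_sJ$, it follows that
\begin{equation}
\E_sJ\,(\E_sJ-ym)\le m(f+1).
\label{eq:upper}
\end{equation}

The next lemma supplies bounds in the opposite direction. For $\mu\ge\lambda$
define
\[
\phi_l(t)=e^{-t}(1+t/\mu)^l,\qquad \psi_\mu(l)=\int_0^m\phi_l(t)\,dt,\qquad
\bar\rho=\frac{\lambda k/\mu+1}{m+\lambda}.
\]

\begin{lemma}
\label{lem:mom}
Let $h=\min\{1,\,F^++(1-\lambda/\mu)J\}$. If $\bar\rho<1$, then
\begin{equation}
\E_s[h\,\psi_\mu(L)]\le\frac{2(\E_sJ+1)}{1-\bar\rho}.
\label{eq:mom}
\end{equation}
Moreover, $\psi_\mu$ is increasing, and for $\mu+4\le l\le m$,
\begin{equation}
\psi_\mu(l)\ge e^{-2}\sqrt{l-\mu}\,
\max\Big\{\Big(\frac{l}{e\mu}\Big)^l,\ e^{mI((l-\mu)/m)}\Big\}.
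\label{eq:psi}
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=(\beta/m)(\lambda J/\mu+h)$. Then $\rho\le\beta(J+F^+)/m$. Also
$\rho\le\bar\rho$, because $\beta+q<1$ means $\beta/m<1/(m+\lambda)$. By
\eqref{eq:step}, for $t\ge0$ the conditional expectation of $\phi_{L'}(t)$ is at
most
\[
e^{-t}e^{qJt/\mu}\big(1+(1-\rho)t/\mu\big)^L
=e^{-\beta ht/m}\,\phi_L\big((1-\rho)t\big).
\]
Take expectations and integrate against $dt/t$ over $(a,\infty)$, with $a>0$.
Using stationarity on the left and rescaling $t$ on the right, we get
\[
\E_s\int_a^\infty\phi_L(t)\frac{dt}t\le
\E_s\int_{(1-\rho)a}^\infty e^{-\beta ht/m}\phi_L(t)\frac{dt}t .
\]
Move the part of the right-hand side with $t>a$ to the left and let $a\to0$. As
$\phi_L(0)=1$,
\[
\E_s\int_0^\infty\big(1-e^{-\beta ht/m}\big)\phi_L(t)\frac{dt}t
\le\E_s\ln\frac1{1-\rho}\le\frac{\beta}{m}\,\frac{\E_sJ+1}{1-\bar\rho}.
\]
For $t\le m$ we have $1-e^{-\beta ht/m}\ge\beta ht/(2m)$, which proves
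\eqref{eq:mom}.

Monotonicity of $\psi_\mu$ is clear. The function $\phi_l$ is maximal at
$t_*=l-\mu$, and
\[
\ln\phi_l(t_*)=l\ln(l/\mu)-l+\mu=\int_0^{t_*}\ln(1+x/\mu)\,dx\ge mI(t_*/m),
\]
because $\mu\le m-t_*$. On $[t_*/2,t_*]$ we have
$(\ln\phi_l)''\ge-4/l\ge-4/t_*$. Hence $\phi_l\ge e^{-2}\phi_l(t_*)$ on
$[t_*-\sqrt{t_*},t_*]$, and \eqref{eq:psi} follows.
\end{proof}

\subsection{Comparison of the payoffs}

We now prove Theorem~\ref{thm}(b). Let $\nu=\max\{1-p,1-p_1\}$, and suppose
$\nu\ge K_2n^{-1/2}e^{-\gamma n}$ with $K_2\ge1$. By the remark after
\eqref{eq:crit} we may assume $f<f_0$. We may also assume that $m$ exceeds a
bound depending only on the payoffs, since increasing $K_2$ makes the hypothesis
void for smaller $m$. All constants and error terms below depend only on the
payoffs, and probabilities refer to $s=s_0$.

Put $\nu_0=\min\{\nu,1/4\}$, so that $\nu_0\ge e^{-\gamma m}/m$. Since
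$\alpha\ge1-p_1$,
\begin{equation}
\E_{s_0}(h\mid L)\ge\E_{s_0}\min\{1,F^+\}\ge\max\{s_0,1-p_1\}\ge\nu_0 .
\label{eq:h}
\end{equation}
Fix $\delta>0$ so small that, with $\zeta=8e\delta/\eta$,
\begin{equation}
\zeta^{\eta/4}<e^{-\gamma},\qquad 1+\delta<(1+\eta)(1-\delta-\eta/4),
\label{eq:delta}
\end{equation}
and put $\delta_1=\eta\delta/3$.

\emph{Case 1: $y>1-\delta$.} Here $k>(1-\delta)m$ and $\lambda<\delta m$. Apply
Lemma~\ref{lem:mom} with $\mu=2\lambda$, for which $\bar\rho\le3/4$. With
$l_0=\lceil\eta m/4\rceil$, Eqs.~\eqref{eq:mom}--\eqref{eq:delta} give
\[
\Pr(L\ge l_0)\le O(m^2e^{\gamma m})\Big(\frac{2e\lambda}{l_0}\Big)^{l_0}
\le O(m^2e^{\gamma m})\,\frac{\lambda}{\delta m}\,\zeta^{\eta m/4}
=o(\lambda/m).
\]
If $L<l_0$ then $J>k-\eta m/4$. By \eqref{eq:bal},
$\E_{s_0}(LJ)\le\lambda k$, and so
\[
\E_{s_0}L\le\frac{\lambda k}{k-\eta m/4}+o(\lambda).
\]
Equation~\eqref{eq:bal} also gives $\lambda(k-\E_1L)\le(k+f_0+1)\E_1L$, that is,
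$\E_1L\ge\lambda k/(k+\lambda+f_0+1)$. Therefore
\[
\frac{\E_{s_0}L}{\E_1L}\le\frac{1+\delta}{1-\delta-\eta/4}+o(1)<1+\eta .
\]
By \eqref{eq:kappa}, criterion \eqref{eq:crit} applies.

Before treating the other cases we record two estimates for
$\delta_1\le y\le1-\delta$. In this range $\lambda<m$, and
$1-\bar\rho\ge(\delta m-1)/(2m)\ge\delta/3$ for every $\mu\ge\lambda$. Take first
$\mu=\lambda$ and keep only the event $L=k$ in \eqref{eq:mom}. By \eqref{eq:psi}
and \eqref{eq:h},
\begin{equation}
\E_{s_0}J+1\ge a_1\nu_0\sqrt m\,e^{mI(y)}\Pr(J=0)
\label{eq:A}
\end{equation}
for a constant $a_1>0$. Take next $\mu=\lambda+\delta_1m/2$. On the event
$1\le J\le(y-\delta_1)m$ we have $h\ge\delta_1/2$ and $L-\mu\ge\delta_1m/2$, so
$\psi_\mu(L)$ is exponentially large. Hence
\begin{equation}
\Pr\big(1\le J\le(y-\delta_1)m\big)=o(1).
\label{eq:B}
\end{equation}

\emph{Case 2: $y\le1-\delta$, and either $y<\delta_1$ or
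$\Pr(J=0)\le\delta_1$.} Let $y_+=\max\{y,0\}$. Then
$\E_{s_0}J/m\ge y_+-2\delta_1-o(1)$; this is trivial if $y<\delta_1$ and follows
from \eqref{eq:B} otherwise. By \eqref{eq:upper}, $\E_1J/m\le y_++o(1)$. Thus
\[
\kappa(1)\ge\delta-o(1),\qquad
\kappa(s_0)-\kappa(1)\le\tfrac23\eta\delta+o(1),
\]
and \eqref{eq:crit} applies again.

\emph{Case 3: $\delta_1\le y\le1-\delta$ and $\Pr(J=0)>\delta_1$.} The left-hand
side of \eqref{eq:A} is at most $m+1$, so $\nu_0$ is exponentially small. In
particular $\nu_0=\nu$ and $s_0=\eps\le1/m$. Equations~\eqref{eq:kappa} and
\eqref{eq:V} then give
\[
m(w_\sD-w_\sC)=b(\tau m-\E_pJ)+b'\E_\eps J+O(1).
\]
Write $t=(y-\tau)m$. By \eqref{eq:upper}, $\E_pJ\le\tau m+t+O(1)$. By convexity
of $I$, $mI(y)\ge\gamma m+\tau t/\theta$. Inserting this and the hypothesis on
$\nu$ into \eqref{eq:A}, we find
\[
m(w_\sD-w_\sC)\ge a_2K_2\,e^{\tau t/\theta}-bt-a_3,
\]
with constants $a_2,a_3>0$ that do not depend on $K_2$. If $K_2$ is large enough,
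the right-hand side is positive for every real $t$.

Thus $w_\sD>w_\sC$ for all compositions, and $W_\sD-W_\sC$ has a positive minimum
on the simplex. Along an interior orbit $x_\sC/x_\sD$ decays exponentially. This
completes the proof of Theorem~\ref{thm}.

\section{Discussion}
\label{sec:disc}

The group sizes at which the three strategies can coexist are limited by the
reliability of the players. Let $N(\eps)$ be the largest $n$ for which some
admissible conditional strategy gives an interior rest point when $1-p=\eps$. By
Theorem~\ref{thm}, as $\eps\to0$,
\begin{equation}
\ln\frac1\eps-\frac32\ln\ln\frac1\eps-O(1)\le\gamma N(\eps)\le
\ln\frac1\eps-\frac12\ln\ln\frac1\eps+O(1).
\end{equation}
The same bounds hold if the rest point is required to be a sink. For the payoffs
of the experiment, $\gamma=\ln(10/7)-3/10\approx0.057$.

The exponent has a simple interpretation. A defector loses her advantage when she
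drives a fraction $\tau$ of the group to defect. An outbreak of this size lasts
about $e^{nI(\tau)}$ reaction times even without her. She can therefore be told
apart from a cooperator only if errors start outbreaks less often than that.
Letting $n\to\infty$ at a fixed error probability removes this effect, which is
why it is absent from the limit studied by \citet{gcs}.

In particular there are interior attractors for $n=5$, and for the experimental
size $n=9$. They do not explain the experiment. Our conditional cooperators have
$q$ close to $0$ and $p_0,p_1$ close to $1$, far from the fitted values. Moreover
defectors are rare: $(x_\sC,x_\sD,x_\sX)$ is close to $(\theta,0,\tau)$ in
Sec.~\ref{sec:fixed}, while $x_\sC$ and $x_\sD$ are of orders $n^{-1}$ and
$n^{-3}$ in Sec.~\ref{sec:large}.

When $P>S$, defectors must in fact be rare at any interior rest point for large
groups. Recall that $\E[1/(1+\mathrm{Bin}(j,x))]\le1/[(j+1)x]$. Together with
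Lemma~\ref{lem:infl}, this gives
\[
\kappa(\eps)-\kappa(p)\le\frac{2p-1}{p}\,[\kappa(0)-\kappa(1)]
\le\frac{2p-1}{p^2(i+1)}.
\]
Averaging \eqref{eq:gap} over compositions, we find that for all admissible
parameters every interior rest point satisfies
\begin{equation}
x_\sD\le\frac{T-S}{p^2\min\{T-R,\,P-S\}}\cdot\frac1n .
\end{equation}

Several questions remain. The threshold for dominance is determined up to a
constant, but our two bounds on the threshold for coexistence differ by a factor
of order $n$. We have not computed the constants, so Theorem~\ref{thm}(b) does
not by itself decide a given numerical case. Finally, the stability we prove is
local, and we have not estimated the basins of attraction.

\appendix

\section{Asymptotics of the slow game}
\label{app}

We prove Lemma~\ref{lem:asym}. At $x=1$ the $j$th term of $Z_k$ is
$k!\,\lambda^{-j}/(k-j)!$. Under these weights $k-j$ is a Poisson variable of
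mean $\lambda$ conditioned not to exceed $k$. Since $k-\lambda=\tau m+o(m)$, the
excluded tail is exponentially small. Hence
\[
Z_k(1)\sim k!\,\lambda^{-k}e^\lambda,\qquad \bar J_k(1)=k-\lambda+o(1),
\]
and $j/m$ lies outside any fixed neighborhood of $\tau$ with exponentially small
probability. Stirling's formula and the monotonicity of $Z_k(1)$ in $k$ give (i).

At $x=2$ the weights are multiplied by $j+1$. This preserves the concentration,
so $\bar J_k(2)=\tau m+o(m)$. For $1/2\le x\le3$, the derivative $\bar J_k'(x)$
is the covariance of $j$ and $\partial_x\ln(x)_j=O(\ln m)$. It is therefore
$O(m\ln m)$. Since $Z$ is exponentially large, (iii) follows.

Finally let $0\le x\le B/Z$. Uniformly in $1\le j\le k$ we have
$\partial_x(x)_j=(1+o(1))(j-1)!$. Write $\bar J_k=Y_k/Z_k$. Comparison with the
weights at $x=1$ gives
\[
Y_k'(x)\sim Z_k(1),\qquad
Z_k'(x)\sim\sum_{j=1}^k\frac1j\,\frac{k!\,\lambda^{-j}}{(k-j)!}
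=O\big(Z_k(1)/m\big).
\]
Integrating from $0$, we get $Y_k(x)=O(1)$ and $Z_k(x)=1+O(1/m)$. The quotient
rule now gives (ii).

\begin{thebibliography}{99}

\bibitem[Andersson and Djehiche(1998)]{andersson}
Andersson, H., Djehiche, B., 1998. A threshold limit theorem for the stochastic
logistic epidemic. J. Appl. Probab. 35, 662--670.

\bibitem[Boyd and Richerson(1988)]{boyd}
Boyd, R., Richerson, P.J., 1988. The evolution of reciprocity in sizable groups.
J. Theor. Biol. 132, 337--356.

\bibitem[Choi and Huhh(2021)]{choi}
Choi, J.-K., Huhh, J.S., 2021. Behavioral mistakes support cooperation in an
$N$-person repeated public goods game. arXiv:2106.15994.

\bibitem[Cimini and S\'anchez(2014)]{cimini}
Cimini, G., S\'anchez, A., 2014. Learning dynamics explains human behavior in
Prisoner's Dilemma on networks. arXiv:1401.7287.

\bibitem[Gracia-L\'azaro et~al.(2012)]{gracia}
Gracia-L\'azaro, C., Cuesta, J.A., S\'anchez, A., Moreno, Y., 2012. Human
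behavior in Prisoner's Dilemma experiments suppresses network reciprocity.
arXiv:1201.3019.

\bibitem[Gruji\'c et~al.(2010)]{grujic10}
Gruji\'c, J., Fosco, C., Araujo, L., Cuesta, J.A., S\'anchez, A., 2010. Social
experiments in the mesoscale: humans playing a spatial Prisoner's Dilemma. PLoS
ONE 5, e13749.

\bibitem[Gruji\'c et~al.(2012)]{gcs}
Gruji\'c, J., Cuesta, J.A., S\'anchez, A., 2012. On the coexistence of
cooperators, defectors and conditional cooperators in the multiplayer iterated
Prisoner's Dilemma. J. Theor. Biol. 300, 299--308.

\bibitem[Harris(1978)]{harris}
Harris, T.E., 1978. Additive set-valued Markov processes and graphical methods.
Ann. Probab. 6, 355--378.

\bibitem[Joshi(1987)]{joshi}
Joshi, N.V., 1987. Evolution of cooperation by reciprocation within structured
demes. J. Genet. 66, 69--84.

\bibitem[N\'u\~nez Rodr\'iguez and Neves(2015)]{nunez}
N\'u\~nez Rodr\'iguez, I., Neves, A.G.M., 2015. Evolution of cooperation in a
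particular case of the infinitely repeated Prisoner's Dilemma with three
strategies. arXiv:1509.01225.

\bibitem[Otsubo et~al.(2026)]{otsubo}
Otsubo, K., Kido, Y., Mori, R., 2026. Partial exploiters sustain cooperation: the
hump-shaped strategy stably coexists with unconditional cooperators.
arXiv:2604.23293.

\bibitem[Sadhukhan et~al.(2021)]{sadhukhan}
Sadhukhan, S., Shukla, A., Chakraborty, S., 2021. Subduing always defecting
mutants by multiplayer reactive strategies: non-reciprocity versus generosity.
arXiv:2111.04293.

\bibitem[Van Mieghem(2020)]{mieghem}
Van Mieghem, P., 2020. Explosive phase transition in
susceptible-infected-susceptible epidemics with arbitrary small but nonzero
self-infection rate. Phys. Rev. E 101, 032303.

\bibitem[Van Mieghem and Cator(2012)]{cator}
Van Mieghem, P., Cator, E., 2012. Epidemics in networks with nodal self-infection
and the epidemic threshold. Phys. Rev. E 86, 016116.

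\end{thebibliography}

\end{document}
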